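\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newcommand{\e}{\mathrm{e}}
\newcommand{\ob}{\mathrm{o}}
\newcommand{\Seo}{\Sigma_{\mathrm{eo}}}
\newcommand{\Hk}{\mathcal H_k}

\title{A Short Proof of the Observational Shift Bound\\ in Bayesian Nonparametric Data Fusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An analysis that combines a small randomised trial with a large observational study risks inheriting the bias of the larger source. For the Gaussian process model \emph{Causal-ICM}, Dimitriou, Fong, Tarp, Diaz-Ordaz and Lehmann proved that the observational data move the posterior mean by $O_P(\rho\sqrt V)$, uniformly over observational designs and sample sizes. Here $\rho$ is the prior correlation between the two regression functions and $V$ is the trial-only posterior variance. We give a short, self-contained proof under the same assumptions. One Cauchy--Schwarz inequality, evaluated at two functions, bounds both the reduction in variance and the shift in the mean. It replaces the Schur complements, the comparison of matrix inverses, the auxiliary linear system and the block inversion of the original argument. The proof also lowers the finite-sample constant from a sum of two terms to their maximum, which is best possible, and it carries over to the average treatment effect.

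\medskip\noindent\textbf{Keywords:} Causal Inference; Data Fusion; Multi-task Gaussian Processes; Reproducing Kernels
\end{abstract}

\section{Introduction}\label{sec:intro}

Borrowing from observational data can make the estimates from a randomised trial more precise, at the price of exposure to unmeasured confounding. A basic question about any borrowing method is therefore how far a very large observational sample can move the trial's estimate. Bayesian methods control this influence by tempering the observational likelihood \citep{lin2025}, by placing a prior on the bias \citep{asiaee2026}, or by modelling the two outcome regressions as Gaussian processes with correlation $\rho$, as in \emph{Causal-ICM} \citep{dimitriou2026a}. \citet{colnet2024} survey the wider field.

For correlated Gaussian processes, the effect of borrowing on the posterior variance was understood first. \citet{chai2009} bounded the posterior variance of a primary task in terms of its correlation with a secondary task. \citet{dimitriou2026a} showed that \emph{Causal-ICM} retains at least a fraction $1-\rho^2$ of the trial-only variance $V$, and left the corresponding question about the posterior mean open. \citet[Proposition~3.4]{dimitriou2026b} answered it: the mean shifts by $O_P(\rho\sqrt V)$ under the true observational law. Their proof, the only one known to us, compares the model with the fully pooled model, and uses separate matrix arguments for the variance reduction and for the bias.

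The literature on Gaussian process bandits offers a more direct route. \citet{srinivas2010} observed that a posterior covariance is a reproducing kernel for the same function space as the prior, with the squared norm increased by a sum of squares over the design points. They combined this fact with Cauchy--Schwarz to bound prediction errors. \citet[Proposition~1]{vakili2021} split the posterior variance of a single Gaussian process into a worst-case error and a term in the squared prediction weights, so that one quantity controls both bias and noise. We use both ideas, and prove the versions we need.

This paper applies these ideas to the trial-only posterior. We show that: (1) the shift bound and the variance bound follow from the same inequality, for every $\rho\in[0,1]$; (2) the resulting finite-sample constant is optimal; and (3) both bounds hold for the average treatment effect (ATE). The shift bound itself, its division into bias and noise, and the discrepancy measure $B_h$ used below are due to \citet{dimitriou2026b}.

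Section~\ref{sec:notation} gives the model and assumptions. Section~\ref{sec:method} derives the posterior, states the bound and compares the two proofs; Section~\ref{sec:example} shows that the constant is attained; Section~\ref{sec:discussion} discusses limitations. Appendix~\ref{app:ate} treats the ATE, and Appendix~\ref{app:proofs} contains the proofs.

\section{Notation and Assumptions}\label{sec:notation}

Fix a treatment arm $a$. Within that arm, the trial supplies $n_\e$ observations $\mathcal D_\e=(X_\e,y_\e)$ and the observational study supplies $n_\ob$ observations $\mathcal D_\ob=(X_\ob,y_\ob)$, with covariates in a set $\mathcal X$. Write $\mathcal D=(\mathcal D_\e,\mathcal D_\ob)$. For a function $f$ and $s\in\{\e,\ob\}$, the column vector $f(X_s)$ lists the values of $f$ at the covariates of study $s$.

Let $k$ be a positive semidefinite kernel on $\mathcal X$, with reproducing kernel Hilbert space $\Hk$. Thus $k(\cdot,x)\in\Hk$ and $\langle f,k(\cdot,x)\rangle_{\Hk}=f(x)$ for all $f\in\Hk$. The \emph{Causal-ICM} working model is
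\[
\mu_\e=u_1,\qquad \mu_\ob=\rho u_1+\sqrt{1-\rho^2}\,u_2,\qquad
y_s\mid\mu_\e,\mu_\ob\sim\mathcal N\bigl(\mu_s(X_s),\sigma^2I\bigr),
\]
where $u_1,u_2$ are independent $\mathcal{GP}(0,k)$ processes, the noise is independent across studies, $\sigma>0$ and $\rho\in[0,1]$.

The working model determines the posterior, but need not generate the data. We hold $\mathcal D_\e$ fixed and write $P^\star_\ob$ for the true law of the observational sample, with expectation $\mathbb E^\star$. Let $\mu^\star_\ob$ be the true regression of the outcome on the covariates in arm $a$ of that study, and let $\varepsilon_\ob=y_\ob-\mu^\star_\ob(X_\ob)$, which has mean zero. The assumptions are those of \citet{dimitriou2026b}:
\begin{itemize}
\item[(B1)] \emph{Regularity}: $\mu^\star_\ob\in\Hk$.
\item[(B2)] \emph{Noise}: $\varepsilon_\ob$ is independent of $(X_\ob,\mathcal D_\e)$ and has i.i.d.\ entries of variance $\sigma_\varepsilon^2<\infty$.
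\end{itemize}
Causal identification assumptions are needed to read $\mu_\e$ as a causal response surface, but they do not enter the bounds. In particular, $\mu^\star_\ob$ may be confounded.

\section{Methodology}\label{sec:method}

We first express the effect of the observational data through a vector of weights, and then bound it.

\subsection{Preliminaries: The \emph{Causal-ICM} Posterior}\label{sec:posterior}

Put $\Sigma_\e=k(X_\e,X_\e)+\sigma^2I$ and
\[
m(x)=k(x,X_\e)\Sigma_\e^{-1}y_\e,\qquad
k'(x,x')=k(x,X_\e)\Sigma_\e^{-1}k(X_\e,x'),\qquad
\kappa=k-k'.
\]
The kernel $k'$ is positive semidefinite. Given the trial alone, $\mu_\e$ has mean $m$ and covariance $\kappa$. Fix a test point $x_*$ and let $V=\kappa(x_*,x_*)$. With both designs held fixed, Gaussian conditioning on $y_\e$ gives
\[
\begin{pmatrix}\mu_\e(x_*)\\ y_\ob\end{pmatrix}\Bigm|\,y_\e\sim
\mathcal N\left(
\begin{pmatrix}m(x_*)\\ \rho\, m(X_\ob)\end{pmatrix},
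\begin{pmatrix}V&\rho\,\kappa(x_*,X_\ob)\\ \rho\,\kappa(X_\ob,x_*)&\Seo\end{pmatrix}
\right),
\]
where
\begin{equation}\label{eq:Seo}
\begin{aligned}
\Seo&=k(X_\ob,X_\ob)-\rho^2k'(X_\ob,X_\ob)+\sigma^2I\\
&=\kappa(X_\ob,X_\ob)+(1-\rho^2)k'(X_\ob,X_\ob)+\sigma^2I.
\end{aligned}
\end{equation}
This is a covariance matrix plus $\sigma^2I$, so it is positive definite. Define the weights $w=\rho\,\Seo^{-1}\kappa(X_\ob,x_*)$, which do not depend on the outcomes. Conditioning further on $y_\ob$ gives $\mu_\e(x_*)\mid\mathcal D\sim\mathcal N(m(x_*)+C,\,V-R)$, with
\begin{equation}\label{eq:CR}
C=w^\top\{y_\ob-\rho\,m(X_\ob)\},\qquad
R=\rho\,w^\top\kappa(X_\ob,x_*)=w^\top\Seo w.
\end{equation}
These are the shift $C(x_*;\rho)$ and the variance reduction $R(x_*;\rho)$ of \citet{dimitriou2026b}, who write $V_{\e|\mathcal D_\e}(x_*)$ for $V$.

\subsection{Bounding the Influence of the Observational Data}\label{sec:bound}

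Since $m$ is a finite combination of the functions $k(\cdot,x)$, (B1) places the discrepancy $h=\mu^\star_\ob-\rho m$ in $\Hk$. Define
\begin{equation}\label{eq:M}
B_h^2=\|h\|_{\Hk}^2+\sigma^{-2}\|h(X_\e)\|_2^2,\qquad
M^2=\max\{B_h^2,\ \sigma_\varepsilon^2/\sigma^2\}.
\end{equation}
Both are finite, and neither depends on $n_\ob$, $X_\ob$ or $x_*$.

\begin{proposition}[Variance reduction and mean shift]\label{prop:main}
Fix $\mathcal D_\e$, $x_*$ and $\rho\in[0,1]$. The following hold for every $n_\ob$ and every design $X_\ob$.
\begin{enumerate}
\item[(i)] We have $0\le R\le\rho^2V$. If $\rho=0$ or $V=0$, then $C=0$ for all $y_\ob\in\mathbb R^{n_\ob}$.
\item[(ii)] Under (B1) and (B2),
\begin{equation}\label{eq:main}
\mathbb E^\star[C^2\mid X_\ob,\mathcal D_\e]\le M^2R\le M^2\rho^2V.
\end{equation}
If also $\rho^2V>0$, then $P^\star_\ob(|C|>t\rho\sqrt V\mid X_\ob,\mathcal D_\e)\le M^2/t^2$ for all $t>0$. Hence, given the trial, $C=O_{P^\star_\ob}(\rho\sqrt V)$ as $n_\ob\to\infty$, uniformly in the observational design.
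\end{enumerate}
\end{proposition}

\begin{proof}
Appendix~\ref{app:main} gives the complete argument.
\end{proof}

Proposition~\ref{prop:main} contains Proposition~3.4 of \citet{dimitriou2026b}, including full pooling ($\rho=1$) and the degenerate cases. It also implies the finite-sample bound in their Web Appendix~C.3, which is \eqref{eq:main} with $B_h^2+\sigma_\varepsilon^2/\sigma^2$ in place of $M^2$. Part~(i) gives the variance bound $V-R\ge(1-\rho^2)V$, their Proposition~3.5.

\subsection{Comparison with the Original Proof}

The original proof introduces $S_0$, the value of $\Seo$ at $\rho=1$. It obtains $R\le\rho^2V$ from two Schur complements and the matrix inequality $\Seo^{-1}\preceq S_0^{-1}$. Cauchy--Schwarz in the metric $\Seo^{-1}$ then reduces the bias to the quadratic form $h(X_\ob)^\top S_0^{-1}h(X_\ob)$. To bound this form by $B_h^2$, the proof stacks the two designs, solves an auxiliary system of order $n_\e+n_\ob$, applies Cauchy--Schwarz again, and identifies $S_0^{-1}$ by block inversion.

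All of these steps can be omitted once $B_h$ is recognised as the norm of $h$ for which $\kappa$ is the reproducing kernel. Checking this takes two lines. Writing $\|\cdot\|_\e$ for that norm, Cauchy--Schwarz gives
\[
\{w^\top f(X_\ob)\}^2\le\|f\|_\e^2\,\bigl(R-\sigma^2\|w\|_2^2\bigr)\qquad\text{for all }f\in\Hk.
\]
The choice $f=\rho\,\kappa(\cdot,x_*)$ yields $R^2\le\rho^2VR$, which is part~(i). The choice $f=h$ bounds the squared bias, and the subtracted term $\sigma^2\|w\|_2^2$ leaves room for the noise, which gives part~(ii).

\section{A Worked Example}\label{sec:example}

To see that the constant is optimal, take $k\equiv1$ and $\rho=1$, so that the two studies are pooled to estimate a common mean. The space $\Hk$ consists of the constants, normed by absolute value. Then $\kappa\equiv V=\sigma^2/(n_\e+\sigma^2)$ and $B_h^2=h^2/V$. With $\lambda=n_\ob/(n_\ob+n_\e+\sigma^2)$, every entry of $w$ equals $\lambda/n_\ob$ and $R=\lambda V$. Hence
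\[
\mathbb E^\star[C^2\mid X_\ob,\mathcal D_\e]
=\lambda^2\Bigl(h^2+\frac{\sigma_\varepsilon^2}{n_\ob}\Bigr)
=R\,\Bigl\{\lambda B_h^2+(1-\lambda)\frac{\sigma_\varepsilon^2}{\sigma^2}\Bigr\}.
\]

The sample sizes can bring $\lambda$ arbitrarily close to $0$ or $1$, and $\mu^\star_\ob$ can be chosen to give any value of $B_h$. No smaller function of $B_h$ and $\sigma_\varepsilon/\sigma$ can therefore replace $M^2$ in the first inequality of \eqref{eq:main}. When $B_h=\sigma_\varepsilon/\sigma>0$, that inequality is an equality at every sample size, and the original bound is twice as large. The second inequality of \eqref{eq:main} becomes an equality in the limit $n_\ob\to\infty$.

\section{Discussion}\label{sec:discussion}

We have derived the mean and variance guarantees for \emph{Causal-ICM} from one inequality in the reproducing kernel Hilbert space of the trial-only posterior. The argument allows repeated covariate values and singular kernel matrices, and needs no overlap between the two designs.

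Three limitations are shared with the original result. First, $M$ depends on the unknown observational regression, so strong confounding can produce a large shift even though the bound does not grow with $n_\ob$. Second, (B1) is restrictive for very smooth kernels. Third, $k$, $\sigma$ and $\rho$ are held fixed. They may be chosen from the trial data, but tuning them on $y_\ob$ would make $w$ depend on the errors and would call for a further argument.

\begin{thebibliography}{9}

\bibitem[Asiaee and Pal(2026)]{asiaee2026}
Asiaee, A., \& Pal, S. (2026). B-CALM: Bias-limited Bayesian borrowing for RCT-anchored treatment effects under covariate mismatch. arXiv:2607.04036.

\bibitem[Chai(2009)]{chai2009}
Chai, K. M. A. (2009). Generalization errors and learning curves for regression with multi-task Gaussian processes. \emph{Advances in Neural Information Processing Systems}, 22.

\bibitem[Colnet et~al.(2024)]{colnet2024}
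Colnet, B., Mayer, I., Chen, G., Dieng, A., Li, R., Varoquaux, G., et al. (2024). Causal inference methods for combining randomized trials and observational studies: A review. \emph{Statistical Science}, 39(1), 165--191.

\bibitem[Dimitriou et~al.(2026a)]{dimitriou2026a}
Dimitriou, E., Fong, E., Tarp, J. M., Diaz-Ordaz, K., \& Lehmann, B. (2026a). Causal-ICM: A data fusion framework for heterogeneous treatment effect estimation with multi-task Gaussian processes. \emph{Proceedings of the Fifth Conference on Causal Learning and Reasoning}, PMLR 323, 248--276. arXiv:2405.20957.

\bibitem[Dimitriou et~al.(2026b)]{dimitriou2026b}
Dimitriou, E., Fong, E., Tarp, J. M., Diaz-Ordaz, K., \& Lehmann, B. (2026b). Bayesian nonparametric sensitivity analysis for unmeasured confounding in data fusion. arXiv:2611.37514.

\bibitem[Lin et~al.(2025)]{lin2025}
Lin, X., Tarp, J. M., \& Evans, R. J. (2025). Combining experimental and observational data through a power likelihood. \emph{Biometrics}, 81(1), ujaf008.

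\bibitem[Srinivas et~al.(2010)]{srinivas2010}
Srinivas, N., Krause, A., Kakade, S. M., \& Seeger, M. (2010). Gaussian process optimization in the bandit setting: No regret and experimental design. \emph{Proceedings of the 27th International Conference on Machine Learning}. Long version: arXiv:0912.3995, appendix ``Regret Bound for Target Function in RKHS''.

\bibitem[Vakili et~al.(2021)]{vakili2021}
Vakili, S., Bouziani, N., Jalali, S., Bernacchia, A., \& Shiu, D. (2021). Optimal order simple regret for Gaussian process bandits. \emph{Advances in Neural Information Processing Systems}, 34. arXiv:2108.09262.

\end{thebibliography}

\appendix

\section{Averaging over a Target Population}\label{app:ate}

\citet[Web Appendix~A]{dimitriou2026b} integrate the pointwise variance bound over a target distribution $P$. The posterior variance of a population average also involves covariances between different points, so it needs its own bound.

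Model the two arms independently with a common $\rho$, and let
\[
\tau_P=\int\{\mu_\e(x,1)-\mu_\e(x,0)\}\,dP(x).
\]
Suppose that $\mathcal X\subseteq\mathbb R^p$ and that the kernel of each arm is continuous with $\int k(x,x)\,dP(x)<\infty$, so that the integral exists in mean square. Let $V_\tau$ be the trial-only posterior variance of $\tau_P$, and let $C_\tau$ be the change in its posterior mean when the observational data are added. In the next statement, $\mathcal D$, $\mathcal D_\e$ and $X_\ob$ include both arms, as does the independence in (B2).

\begin{proposition}[Bounds for the ATE]\label{prop:ate}
For every $\rho\in[0,1]$ and every observational design,
\[
(1-\rho^2)V_\tau\le\operatorname{Var}(\tau_P\mid\mathcal D)\le V_\tau.
\]
If (B1) and (B2) hold in each arm, and $M_a$ is the constant in \eqref{eq:M} for arm $a$, then
\[
\mathbb E^\star[C_\tau^2\mid X_\ob,\mathcal D_\e]\le(M_0^2+M_1^2)\,\rho^2V_\tau.
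\]
\end{proposition}

\begin{proof}
Appendix~\ref{app:ateproof} gives the argument.
\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:main}}\label{app:main}

\begin{proof}
Give $\Hk$ the inner product $\langle f,g\rangle_\e=\langle f,g\rangle_{\Hk}+\sigma^{-2}f(X_\e)^\top g(X_\e)$, as in \citet{srinivas2010}.

\medskip\noindent\textbf{Step 1. Derive the inequality.}
For $x\in\mathcal X$, put $c=\Sigma_\e^{-1}k(X_\e,x)$. Then $\kappa(\cdot,x)=k(\cdot,x)-k(\cdot,X_\e)c\in\Hk$ and $\kappa(X_\e,x)=\Sigma_\e c-k(X_\e,X_\e)c=\sigma^2c$. So, for every $f\in\Hk$,
\begin{equation}\label{eq:reproduce}
\langle f,\kappa(\cdot,x)\rangle_\e=f(x)-f(X_\e)^\top c+f(X_\e)^\top c=f(x).
\end{equation}
Let $g=\kappa(\cdot,X_\ob)w$. By \eqref{eq:reproduce}, $\langle f,g\rangle_\e=w^\top f(X_\ob)$ and $\|g\|_\e^2=w^\top\kappa(X_\ob,X_\ob)w$. Since $R=w^\top\Seo w$, dropping the positive semidefinite middle term in the second line of \eqref{eq:Seo} gives $0\le\|g\|_\e^2\le R-\sigma^2\|w\|_2^2$. By Cauchy--Schwarz,
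\begin{equation}\label{eq:key}
\{w^\top f(X_\ob)\}^2\le\|f\|_\e^2\,\bigl(R-\sigma^2\|w\|_2^2\bigr).
\end{equation}

\noindent\textbf{Step 2. Take $f=\rho\,\kappa(\cdot,x_*)$.}
Here $w^\top f(X_\ob)=R$ by \eqref{eq:CR}, and $\|f\|_\e^2=\rho^2V$ by \eqref{eq:reproduce}. Thus $R^2\le\rho^2VR$, so $0\le R\le\rho^2V$. If $\rho^2V=0$, then $\sigma^2\|w\|_2^2\le R=0$, so $w=0$ and $C=0$ for every $y_\ob$. This proves (i).

\medskip\noindent\textbf{Step 3. Take $f=h$.}
By (B1) and \eqref{eq:M}, $h\in\Hk$ and $\|h\|_\e=B_h$. Since $C=w^\top h(X_\ob)+w^\top\varepsilon_\ob$, (B2) and \eqref{eq:key} give
\begin{align*}
\mathbb E^\star[C^2\mid X_\ob,\mathcal D_\e]
&=\{w^\top h(X_\ob)\}^2+\sigma_\varepsilon^2\|w\|_2^2\\
&\le M^2\bigl(R-\sigma^2\|w\|_2^2\bigr)+M^2\sigma^2\|w\|_2^2=M^2R.
\end{align*}
With (i), this is \eqref{eq:main}. Markov's inequality for $C^2$ gives the tail bound, whose right-hand side is free of $n_\ob$ and $X_\ob$.
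\end{proof}

\paragraph{Interpretation.}
If $y_\ob$ were drawn from the working model given the trial, the shift would have mean square exactly $R$. Step~3 shows that passing to the true law multiplies this mean square by at most $M^2$. Step~2 shows that no observational design can raise $R$ above $\rho^2V$.

\subsection{Proof of Proposition~\ref{prop:ate}}\label{app:ateproof}

\begin{proof}
Work first in arm $a$, and let $\psi_a=\int\mu_\e(x,a)\,dP(x)$. The norms $\|\cdot\|_\e$ and $\|\cdot\|_{\Hk}$ are equivalent because point evaluations are bounded. The map $x\mapsto\kappa(\cdot,x)$ is continuous into $\Hk$, and $\|\kappa(\cdot,x)\|_\e^2=\kappa(x,x)\le k(x,x)$. Hence $\kappa_P=\int\kappa(\cdot,x)\,dP(x)$ exists in $\Hk$. By \eqref{eq:reproduce},
\[
\|\kappa_P\|_\e^2=\iint\kappa(x,x')\,dP(x)\,dP(x')=\operatorname{Var}(\psi_a\mid\mathcal D_\e)=:V_a.
\]
Given the trial, the covariance of $y_\ob$ with $\psi_a$ is $\rho\,\kappa_P(X_\ob)$. The shift $C_a$ and variance reduction $R_a$ for $\psi_a$ are therefore given by \eqref{eq:CR}, with $\kappa_P$ in place of $\kappa(\cdot,x_*)$ both there and in the definition of $w$. With the same replacement, Steps~1--3 give
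\[
0\le R_a\le\rho^2V_a,\qquad \mathbb E^\star[C_a^2\mid X_\ob,\mathcal D_\e]\le M_a^2\rho^2V_a.
\]
The arms are independent under the working model, so $V_\tau=V_0+V_1$ and $\operatorname{Var}(\tau_P\mid\mathcal D)=V_\tau-R_0-R_1$. This proves the variance bounds. Finally, $C_\tau=C_1-C_0$, so the triangle inequality in $L^2$ and Cauchy--Schwarz give
\[
\mathbb E^\star[C_\tau^2\mid X_\ob,\mathcal D_\e]
\le\rho^2\bigl(M_0\sqrt{V_0}+M_1\sqrt{V_1}\bigr)^2
\le(M_0^2+M_1^2)\,\rho^2V_\tau.\qedhere
\]
\end{proof}

\end{document}
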